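# Near-Optimal Private and Parallel Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel complexity of answering $Q$ arbitrary bounded linear queries on $n$ records under $(\varepsilon,\delta)$-differential privacy (DP), when the records come from an explicitly listed universe of size $N$. Without privacy this is a batch of independent sums. With privacy, the best worst-case error is $\sqrt{n/\varepsilon}$ up to polylogarithmic factors. To our knowledge, every earlier mechanism attaining it has polynomial parallel depth.

We give two algorithms. The first has error $\tilde O(\sqrt{n/\varepsilon})$, **polylogarithmic depth** on an arithmetic PRAM, and work $\mathrm{poly}(n,N,Q,\log\delta^{-1})$. The second runs in **$O(1)$ rounds** of massively parallel computation (MPC). It has error $\alpha n$ from the near-optimal number $\tilde O(1/(\varepsilon\alpha^2))$ of records, and uses local memory $\tilde O((n+N+Q)^\theta/\alpha^4)$ for any constant $\theta>0$. Its number of rounds does not depend on $\alpha$.

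Both algorithms avoid fitting a synthetic dataset. They privately select a few universe elements whose regularized covariance dominates that of the data, and then solve a linear system. The selection rests on a noisy power iteration over shrinking subsets of the universe.

## 1 Introduction

Large datasets are processed in parallel, and the cost of a computation is often governed by how many of its steps must wait for one another. Differential privacy [2] tends to increase this number. Many accurate private algorithms learn a little about the data, update a public model, and only then decide what to learn next.

Cohen-Addad, Epasto, Mirrokni, Narayanan and Zhong [1] met this obstacle for Euclidean $k$-means and $k$-median, where the accurate private algorithms were based on local search or on peeling dense balls. They obtained constant-round MPC algorithms by splitting the space into public rings and sampling within each ring. Their solution uses the geometry of clustering. It raises a broader question: *is the sequential behavior of private algorithms necessary when there is no geometry to exploit?*

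We study this question for linear query release, the basic general-purpose task in DP. We are given functions $q:\mathcal U\to[-1,1]$ and must estimate $\sum_i q(x_i)$ for each. Marginals, range counts, and the costs of a list of candidate clusterings in a bounded metric are all of this form.

Without privacy the task has logarithmic depth. Adding independent noise to each answer, or to each histogram entry, is equally parallel, but gives error polynomial in $\min(N,Q)$. Private multiplicative weights [3] achieves the near-optimal error $\tilde O(\sqrt{n/\varepsilon})$. However, reaching error $\alpha n$ may take it $\Theta(\alpha^{-2}\log N)$ dependent updates, which is about $\varepsilon n$ at the best $\alpha$. The projection mechanism [4] and boosting for queries [5] move the long computation into a convex program. We show that none of this sequential work is needed.

### 1.1 Other Related Work

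Blum, Ligett and Roth [6] first answered arbitrary linear queries with error polylogarithmic in $N$ and $Q$. See [7] for a survey. The closest works to ours are [4, 5]. Dwork, Rothblum and Vadhan [5] reduce worst-case error to average error with $O(\log Q)$ rounds of boosting. Nikolov, Talwar and Zhang [4] combine this reduction with a Euclidean projection onto the convex hull of the universe. We keep the reduction and replace the projection. Other sequential mechanisms include DualQuery [8] and the relative-error mechanism PREM [9].

Parallel private algorithms are known for clustering [1, 10], and the techniques of [11] serve both parallel and private convex optimization. For non-private Euclidean clustering, constant ratio in constant rounds with sublinear local memory was obtained recently for all $k$ [12]. In streaming, privacy can provably cost memory [13].

We borrow several ideas. Noisy power iteration is a standard tool for private PCA [14]. Improving a private preconditioner by a constant factor at a time comes from [15]. That few vectors are poorly explained by a uniform sample underlies [16, 17]. Simulating several boosting rounds from one large sample appears in [18].

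### 1.2 Our Results

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, $0<\alpha<1$ and $L=\log_2(2nNQ/\delta)$. The notation $\tilde O$ hides powers of $L$. The universe and the queries are listed explicitly, and a value $q(u)$ can be looked up at unit cost. Section 2.2 specifies the models.

**Theorem 1.1.** *There is a constant $C$ such that the following holds whenever $n\ge CL^{12}/(\varepsilon\alpha^2)$. An $(\varepsilon,\delta)$-DP algorithm answers all $Q$ queries within $\alpha n$, with probability at least $1-\delta$. It has depth $\mathrm{poly}(L)$ and work $\tilde O(n+(N+Q)/\alpha^2)+\mathrm{poly}(L/\alpha)$. In particular, error $O(L^6\sqrt{n/\varepsilon})$ is achievable in depth $\mathrm{poly}(L)$.*

**Theorem 1.2.** *For every constant $\theta\in(0,1)$ there is a constant $c$ such that the following holds whenever $n\ge L^c/(\varepsilon\alpha^2)$. An $(\varepsilon,\delta)$-DP MPC algorithm answers all $Q$ queries within $\alpha n$, with probability at least $1-\delta$, in $O(1)$ rounds. It uses local memory $\tilde O((n+N+Q)^\theta/\alpha^4)$, and total space and work $\tilde O(n)+(N+Q)\cdot\mathrm{poly}(L/\alpha)$. Hidden constants and powers of $L$ depend only on $\theta$.*

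The number of records is optimal in the worst case, up to powers of $L$. When $N$ and $Q$ exceed a large multiple of $1/\alpha^2$ and $\delta$ is below a small multiple of $\varepsilon$, reconstruction attacks force $n=\Omega(1/(\varepsilon\alpha^2))$ for some workloads, whatever the running time [19, 7].

Our logarithmic factors are larger than those of [3]. We output answers rather than a synthetic dataset. Our error is additive, so the theorems do not imply the multiplicative guarantees of [1, 9].

### 1.3 Technical Overview and Roadmap

Take $\varepsilon=1$. After boosting, the problem is Euclidean. Each $u\in\mathcal U$ has a public vector $v_u$ of norm at most $1$, and we want $\sum_i v_{x_i}$ within $\tilde O(\sqrt n)$. The estimate must be a combination of $\tilde O(n)$ of the vectors $v_u$.

**Two approaches that fall short.** We could add Gaussian noise to the sum and project onto $n\cdot\mathrm{conv}\{v_u\}$. This projection is needed to inverse-polynomial accuracy, and we know no solver for it with polylogarithmic depth. We could instead sanitize small blocks of records in parallel. But a block of polylogarithmic size is answered only to inverse-polylogarithmic relative accuracy, and the biases of different blocks need not cancel.

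**Our approach.** We give up convex combinations and look only for a good linear span.

---

**Overall procedure.**

1. Privately find a list $R$ of $\tilde O(n)$ universe elements such that $M=I+\sum_{u\in R}v_uv_u^\top$ satisfies $\sum_i v_{x_i}v_{x_i}^\top\preceq \mathrm{poly}(L)\cdot M$.
2. Release one noisy sum and denoise it by ridge regression on $R$.
3. Boost from average error to worst-case error.

---

In the first step, we sample $n$ elements from the current part of the universe and add them to $R$. A filter then splits this part in two. On one side, the covariance of the data is small relative to $M$. The other side consists of elements correlated with directions that the sample explains poorly, so it holds at most half of the elements. We continue on that side, and after $O(\log N)$ levels nothing is left. Each such sweep halves the covariance of the data relative to $M$.

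**Power iteration on shrinking sets.** The filter must remove all large eigenvalues together, and there may be polynomially many. Power iteration started from noise amplifies all of them at once. For privacy, a record must leave the iteration when its coefficient becomes large. Its departure changes the matrix, and restarting after each change could take polynomially many rounds.

We therefore never revise the earlier steps. Step $k$ always uses the set $S_k$, where $S_1\supseteq S_2\supseteq\cdots$. The matrices of different steps do not commute. However, in the transposed product the sets grow, and then the Rayleigh quotient never decreases. So a large eigenvalue of the last set would force the whole product to be exponentially large. Bounded iterates thus certify a spectral bound.

Section 3 gives the filter, Section 4 the Euclidean algorithm, Section 5 the boosting, and Section 6 the parallel implementations. Full proofs are in the appendices.

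## 2 Preliminaries

### 2.1 Differential Privacy

Datasets in $\mathcal U^n$ are *adjacent* if they differ in one record.

**Definition 2.1** ([2]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal X)\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal X')\in O)+\delta$ for all adjacent $\mathcal X,\mathcal X'$ and all events $O$.

We account for privacy with zero-concentrated DP (zCDP), using only the following facts.

**Lemma 2.2** ([20]). *Adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $2$ is $(2/\sigma^2)$-zCDP. An $(\varepsilon_0,0)$-DP algorithm is $(\varepsilon_0^2/2)$-zCDP. The parameters add under adaptive composition. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

**Lemma 2.3** ([21]). *Running a $(1,\delta)$-DP algorithm on $n_0$ of the $n$ records, chosen uniformly without replacement, is $(2n_0/n,\delta)$-DP.*

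### 2.2 Models of Parallel Computation

Arithmetic on reals, exponentiation, and drawing a Gaussian or uniform number each cost one operation. Work and depth refer to a PRAM. A $T\times T$ matrix can be inverted with polynomial work and depth $O(\log^2T)$ [22].

In MPC, the records, universe elements and queries are spread over machines, and each has a name of $O(1)$ words. In a round, a machine computes locally and then exchanges at most as many words as it can store. Sorting and prefix sums on $s$ items take $O(1)$ rounds and near-linear total space when the local memory is $s^{\Omega(1)}$ [23]. As in [1], the machines are trusted and the final output must be private.

### 2.3 Linear Queries and Parameters

For $S\subseteq\mathcal U$, let $\mathcal X_S$ be the records lying in $S$, with multiplicity. Write $q(\mathcal X_S)=\sum_{x\in\mathcal X_S}q(x)$.

Sections 3–5 and their proofs operate on a subsample of the input, and there $n$ denotes its size. The value of $L$ is still that of the original input. Fix a constant integer $r\ge1$ and an integer $m\ge1$ with $m^r\ge N$. Set
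$$\ell=\lceil C_0L\rceil,\qquad \sigma=\ell^{r+4},\qquad T=n\ell^4,\qquad \Delta=32\sigma\ell\sqrt n,$$
where $C_0\ge384$ is sufficiently large in terms of $r$. The subsample will satisfy $\ell\le n\le2^L$.

An event holds *with overwhelming probability* if it fails with probability at most $\mathrm{poly}(n,N,Q,\ell)\,e^{-\Omega(\ell)}$. We use polynomially many such events. For large $C_0$, they all hold with probability at least $1-\delta$.

For a public function $h:\mathcal U\to[-1,1]$ and public vectors $z_u$ of norm at most $1$, define
$$\mathrm{Sum}(h,z)=\sum_{i=1}^n h(x_i)z_{x_i}+\mathcal N(0,\sigma^2I).$$
Each call is $(2/\sigma^2)$-zCDP. Sections 3 and 4 access the data only through these calls.

## 3 A Private Spectral Filter

Let $z_u$ be public vectors of norm at most $1$, and let $H_S=\sum_{x\in\mathcal X_S}z_xz_x^\top$. The filter finds a public set on which this matrix is small. It also guarantees that the discarded elements are all detected by one quadratic form of small trace.

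**Theorem 3.1.** *Let $B\subseteq\mathcal U$ satisfy $H_B\preceq\lambda I$, and let $2\sigma\sqrt\ell\le\nu\le n$. Algorithm 1 makes at most $\ell^3$ calls to $\mathrm{Sum}$ and returns $D\subseteq B$. With overwhelming probability:*

1. *$H_D\preceq2\nu I$.*
2. *There is $Y\succeq0$ with $\operatorname{tr}Y\le8\ell\lambda n/\nu^2$ and $z_u^\top Yz_u\ge1$ for all $u\in B\setminus D$.*

The matrix $Y$ appears only in the analysis. The proof is in Appendix A. Below, $\mathrm{clip}$ truncates to $[-1,1]$.

---

**Algorithm 1** $\mathrm{Filter}(B,z,\nu)$

1. Set $\tau=\nu^2/\ell$ and $S_1=B$.
2. For $k=1,\dots,\ell$:
   - Generate $\ell$ trajectories $(w_0,\dots,w_k)$ with fresh, independent noise. In each, $w_0\sim\mathcal N(0,\sigma^2I)$ and $w_j=\mathrm{Sum}(h_j,z)$, where
   $$h_j(u)=\mathbf 1[u\in S_j]\cdot\mathrm{clip}\big(\langle w_{j-1},z_u\rangle/\nu\big).$$
   - Let $S_{k+1}$ contain those $u\in S_k$ for which the average of $\langle w_k,z_u\rangle^2$ over these trajectories is at most $\tau$.
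3. Return $D=S_{\ell+1}$.

---

## 4 Private Sums over a Finite Universe

A *synopsis* $f$ is a list of at most $n\ell^2$ pairs $(u,c_u)$. Here $u\in\mathcal U$, and $c_u$ is a multiple of $1/(n\ell^2)$ with $|c_u|\le n+\sigma\ell$. Elements may repeat and coefficients may be negative. We write $q(f)=\sum c_uq(u)$.

The next algorithm may defer a small part $E$ of the universe. When $m=N$, nothing is deferred. Smaller values of $m$ will let the algorithm run on a single machine.

**Theorem 4.1.** *Let $V\subseteq\mathcal U$ be nonempty, and let $v_u\in\mathbb R^T$ be public vectors of norm at most $1$. Algorithm 2 makes at most $2\ell^5$ calls to $\mathrm{Sum}$ and returns a synopsis $f$ and a set $E\subseteq V$. With overwhelming probability, $|E|<|V|/m$ and*
$$\Big\|\sum_{(u,c_u)\in f}c_uv_u-\sum_{x\in\mathcal X_{V\setminus E}}v_x\Big\|_2\le2\sigma\ell\sqrt n .$$

For a list $R$, let $F$ be the matrix with columns $(v_u)_{u\in R}$, and put
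$$M=I+FF^\top,\qquad W=\begin{pmatrix}I\\F^\top\end{pmatrix}M^{-1}.$$
Then $W^\top W=M^{-1}\preceq I$, so the vectors $z_u=Wv_u$ have norm at most $1$. The proof of the theorem is in Appendix B.

---

**Algorithm 2** $\mathrm{VectorSum}(V,v)$

1. Set $A=V$, $R=\emptyset$, $M=I$ and $\lambda=n$.
2. While $\lambda\ge256\sigma\ell^4$, run a *phase*:
   - Set $B=A$, and run at most $\ell$ *levels*:
     - Draw $8n\ell m$ independent uniform elements of $V$. If fewer than $n$ lie in $B$, stop the levels of this phase.
     - Append the first $n$ that lie in $B$ to $R$. Recompute $M$, $W$ and $z$.
     - Replace $B$ by $B\setminus\mathrm{Filter}(B,z,\lambda/(4\ell))$.
   - Replace $A$ by $A\setminus B$, and halve $\lambda$.
3. Let $y=\mathrm{Sum}(\mathbf 1_A,v)$. For $u\in R$, let $c_u$ be the allowed coefficient nearest to $v_u^\top M^{-1}y$.
4. Return $f=((u,c_u))_{u\in R}$ and $E=V\setminus A$.

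---

## 5 From Average Error to Worst-Case Error

We now boost over the queries, following [5]. The one change is that each boosting round defers its own set $E_j$. We answer the queries on these sets recursively, after all the boosting rounds have finished.

**Theorem 5.1.** *$\mathrm{Release}(\mathcal U,r)$ is $(1,e^{-\ell})$-DP. With overwhelming probability, it answers every query within $r\Delta=32r\ell^{r+5}\sqrt n$.*

The proof is in Appendix C. The scores $b_j$ and the distributions $p_j$ below are never released.

---

**Algorithm 3** $\mathrm{Release}(V,r')$

1. If $r'=0$ or $V=\emptyset$, answer $0$ to every query.
2. For $j=1,\dots,t$, where $t=\lceil12\ln(2Q)\rceil\le\ell$:
   - Draw $q_1,\dots,q_T$ independently from $p_j(q)\propto\exp\big(\sum_{i<j}b_i(q)\big)$.
   - Let $v_u=(q_1(u),\dots,q_T(u))/\sqrt T$ and $(f_j,E_j)=\mathrm{VectorSum}(V,v)$.
   - Let $b_j(q)=\min\{1,\ |q(f_j)-q(\mathcal X_{V\setminus E_j})|/\Delta\}$.
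3. For all $j$ in parallel, let $g_j=\mathrm{Release}(E_j,r'-1)$.
4. Answer each $q$ with a median of the $t$ numbers $q(f_j)+g_j(q)$.

---

## 6 Polylogarithmic Depth and Constant Rounds

For Theorem 1.1 we take $r=1$ and $m=N$. Every loop has at most $\ell$ iterations, and every step is sampling or linear algebra.

For Theorem 1.2 we take $m\approx(N+Q)^\theta$ and $r=\lceil1/\theta\rceil$. Algorithm 2 needs only uniform samples from $V$, which can be sent to one machine in advance. The query weights change by a factor of at most $m$ during $\ln m$ boosting rounds. Hence that machine can also simulate this many rounds by rejection sampling from one pool of queries. A constant number of pools suffices. Appendix D proves both theorems.

## A Analysis of the Filter

We begin with the deterministic inequality behind the filter.

**Lemma A.1** (Nested products). *Let $S_1\supseteq\dots\supseteq S_{\ell+1}$, $H_k=H_{S_k}$ and $P=H_\ell\cdots H_1$. Then*
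$$\operatorname{tr}(H_{\ell+1}PP^\top)\ge\|H_{\ell+1}\|^{2\ell+1}.$$

*Proof.* Let $Z$ have columns $z_{x_1},\dots,z_{x_n}$, and let $G=Z^\top Z$. Let $\Pi_k$ project $\mathbb R^n$ onto the coordinates $i$ with $x_i\in S_k$. Then $H_k=Z\Pi_kZ^\top$. The matrix $G_k=\Pi_kG\Pi_k$ is positive semidefinite and has the same norm as $H_k$.

Put $\mu=\|H_{\ell+1}\|$, and assume $\mu>0$. Let $a_{\ell+1}$ be a unit top eigenvector of $G_{\ell+1}$. For $k=\ell,\dots,1$, define $a_k=\Pi_kGa_{k+1}$. Since the sets are nested, $\Pi_ka_{k+1}=a_{k+1}$, and so $a_k=G_ka_{k+1}$.

We show by downward induction that $a_k^\top Ga_k\ge\mu\|a_k\|^2>0$. This holds for $k=\ell+1$. For the inductive step, let $s_j=a_{k+1}^\top G_k^ja_{k+1}$. Cauchy–Schwarz gives $s_1^2\le s_0s_2$ and $s_2^2\le s_1s_3$. Therefore
$$\mu\le s_1/s_0\le s_2/s_1\le s_3/s_2 .$$
As $s_2=\|a_k\|^2$ and $s_3=a_k^\top Ga_k$, the claim follows. The same inequalities give $\|a_k\|^2\ge\mu^2\|a_{k+1}\|^2$.

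Finally, $H_kZa_{k+1}=Za_k$, so $P^\top Za_{\ell+1}=Za_1$. Hence
$$\operatorname{tr}(H_{\ell+1}PP^\top)=\|P^\top Z\Pi_{\ell+1}\|_F^2\ge\|Za_1\|^2\ge\mu\|a_1\|^2\ge\mu^{2\ell+1}.\qquad\square$$

**Proof of Theorem 3.1.** There are $\ell$ rounds, each with $\ell$ trajectories of at most $\ell$ calls. Note that $\sigma^2\le\tau/4$.

**The iteration is linear:** Write $H_k=H_{S_k}$, and define
$$\Sigma_0=\sigma^2I,\qquad\Sigma_k=\nu^{-2}H_k\Sigma_{k-1}H_k+\sigma^2I .$$
We claim that, with overwhelming probability,
$$z_u^\top\Sigma_kz_u\le2\tau\qquad(0\le k\le\ell,\ u\in S_{k+1}),\tag{1}$$
$$z_u^\top\Sigma_kz_u\ge\tau/2\qquad(1\le k\le\ell,\ u\in S_k\setminus S_{k+1}).\tag{2}$$

Inequality (1) holds for $k=0$. Suppose it holds for all indices below $k$, and condition on $S_1,\dots,S_k$. Couple each trajectory of round $k$ with the unclipped process
$$w'_0=w_0,\qquad w'_j=H_jw'_{j-1}/\nu+\xi_j,$$
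which uses the same noise vectors $\xi_j$. The noise is fresh, so $w'_j\sim\mathcal N(0,\Sigma_j)$.

For $j\le k$ and $u\in S_j$, inequality (1) gives
$$\mathbb P(|\langle w'_{j-1},z_u\rangle|>\nu)\le2e^{-\nu^2/(4\tau)}=2e^{-\ell/4}.$$
If none of these events occurs, clipping has no effect and the two processes agree.

For each $u$, the average of $\ell$ independent copies of $\langle w'_k,z_u\rangle^2$ is within a factor $2$ of $z_u^\top\Sigma_kz_u$, except with probability $e^{-\Omega(\ell)}$. A union bound gives (1) and (2) for index $k$.

**The retained set:** By the recurrence, $\Sigma_\ell\succeq\sigma^2\nu^{-2\ell}PP^\top$. Suppose that $\|H_D\|>2\nu$. Lemma A.1 and $\sigma\ge1$ then give
$$\operatorname{tr}(H_D\Sigma_\ell)>2\nu\cdot4^\ell.$$
On the other hand, (1) gives $\operatorname{tr}(H_D\Sigma_\ell)\le2n\tau\le2\nu n^2$. This is a contradiction, because $4^\ell\ge n^2$.

**The discarded set:** Let
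$$Y=\frac4\tau\sum_{k=1}^\ell(\Sigma_k-\sigma^2I).$$
Each summand is positive semidefinite. If $u\in S_k\setminus S_{k+1}$, then (2) gives $z_u^\top Yz_u\ge\frac4\tau(\tau/2-\sigma^2)\ge1$.

Since $H_k\preceq\lambda I$, we have $H_k^2\preceq\lambda H_k$. By (1),
$$\operatorname{tr}(\Sigma_k-\sigma^2I)=\nu^{-2}\operatorname{tr}(H_k^2\Sigma_{k-1})\le\lambda\nu^{-2}\operatorname{tr}(H_k\Sigma_{k-1})\le2\lambda n\tau/\nu^2 .$$
Summing over $k$ gives $\operatorname{tr}Y\le8\ell\lambda n/\nu^2$. $\square$

## B Analysis of the Euclidean Algorithm

**Lemma B.1.** *Let $u_1,\dots,u_n$ be independent uniform elements of $B$, and let $\Gamma=\frac n{|B|}\sum_{u\in B}v_uv_u^\top$. With overwhelming probability, $\Gamma\preceq\ell\,(I+\sum_iv_{u_i}v_{u_i}^\top)$.*

*Proof.* We use the matrix Chernoff bound [24]. Consider independent positive semidefinite $T\times T$ matrices of norm at most $1/\ell$ whose expected sum is $I$. Their sum is at least $I/2$, except with probability $Te^{-\ell/8}$.

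Let $J=(\Gamma+\ell I)^{-1/2}$. Apply the bound to the $n$ matrices $Jv_{u_i}v_{u_i}^\top J$ together with $\ell$ copies of $J^2$. It gives $\sum_iv_{u_i}v_{u_i}^\top+\ell I\succeq(\Gamma+\ell I)/2$, which implies the claim. $\square$

**Proof of Theorem 4.1.** There are at most $\ell$ phases, each with at most $\ell$ levels. So we always have $|R|\le n\ell^2$, and there are at most $\ell^5+1$ calls to $\mathrm{Sum}$.

Let $C_S=\sum_{x\in\mathcal X_S}v_xv_x^\top$, so that $H_S=WC_SW^\top$. Since $W^\top W=M^{-1}$, for every $K\succeq0$ and $a\ge0$ we have
$$WKW^\top\preceq aI\iff K\preceq aM.\tag{3}$$
We prove that $C_A\preceq\lambda M$ holds between phases. It holds initially, when $\lambda=n$ and $M=I$. The matrix $M$ only increases.

**One level:** Here $\nu=\lambda/(4\ell)$ lies in $[2\sigma\sqrt\ell,n]$. By the invariant and (3), $H_B\preceq\lambda I$, so Theorem 3.1 applies. Its first conclusion says that the returned set $D$ satisfies
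$$C_D\preceq\frac{\lambda}{2\ell}M.\tag{4}$$

Given that the level finds $n$ elements of $B$, these are independent and uniform in $B$. Lemma B.1 and (3) give $W\Gamma W^\top\preceq\ell I$. The second conclusion of Theorem 3.1 now yields
$$\frac n{|B|}\,|B\setminus D|\le\frac n{|B|}\sum_{u\in B}z_u^\top Yz_u=\operatorname{tr}(YW\Gamma W^\top)\le\ell\operatorname{tr}Y\le\frac{128\ell^4n}{\lambda}\le\frac n2 .$$
Thus each completed level at least halves $B$.

**One phase:** If all $\ell$ levels are completed, then $B$ is empty, because $2^\ell>N$. Otherwise some level found fewer than $n$ elements of $B$. When $|B|\ge|V|/(\ell m)$, the expected number found is at least $8n$, so this has probability at most $e^{-n}\le e^{-\ell}$. In both cases the phase ends, with overwhelming probability, with $|B|<|V|/(\ell m)$. Summing over the phases gives $|E|<|V|/m$.

The new set $A$ is the disjoint union of the at most $\ell$ sets $D$ returned during the phase. Summing (4) gives $C_A\preceq(\lambda/2)M$, which restores the invariant.

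**Accuracy:** When the loop ends, $\lambda<256\sigma\ell^4\le\sigma^2$, so $\|H_A\|\le\sigma^2$. Write $y=y_0+\xi$, where $y_0=\sum_{x\in\mathcal X_A}v_x$. Before the coefficients are rounded,
$$\sum_{u\in R}c_uv_u-y_0=(M-I)M^{-1}y-y_0=-M^{-1}y_0+(I-M^{-1})\xi .$$

For the first term,
$$\|M^{-1}y_0\|^2\le y_0^\top M^{-1}y_0=\Big\|\sum_{x\in\mathcal X_A}z_x\Big\|^2\le n\|H_A\|\le n\sigma^2 .$$

The matrix $I-M^{-1}$ is independent of $\xi$. It has norm at most $1$ and rank at most $n\ell^2$. So the second term has norm at most $\sigma\ell\sqrt{2n}$ with overwhelming probability.

Each unrounded coefficient is a number of absolute value at most $n$, plus a centered Gaussian of variance at most $\sigma^2$. It therefore lies in the allowed range with overwhelming probability. Rounding then moves the estimate by at most $|R|/(n\ell^2)\le1$.

The total error is at most $\sigma\sqrt n+\sigma\ell\sqrt{2n}+1\le2\sigma\ell\sqrt n$. $\square$

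## C Analysis of the Boosting Algorithm

We prove Theorem 5.1.

**Privacy:** Consider the transcript consisting of the sampled queries, the answers of $\mathrm{Sum}$, and the public random choices made in Algorithms 1 and 2. It determines all sets, all synopses and the final answers.

Fix a prefix of the transcript. Replacing one record changes each $b_i(q)$ by at most $2/\Delta$. It therefore changes $p_j(q)$ by a factor of at most $e^{4\ell/\Delta}$. So drawing one query is $(8\ell^2/\Delta^2)$-zCDP.

Excluding its recursive calls, an invocation of Release draws at most $\ell T$ queries and calls $\mathrm{Sum}$ at most $2\ell^6$ times. These bounds hold on every execution. Its zCDP cost is at most
$$\frac{8\ell^3T}{\Delta^2}+\frac{4\ell^6}{\sigma^2}=\frac{\ell^5}{128\sigma^2}+\frac{4\ell^6}{\sigma^2}\le\frac{5\ell^6}{\sigma^2}.$$
At most $\ell^r$ invocations access the data, so the total is $\rho\le5/\ell^3$. Since $\rho+2\sqrt{\rho\ell}\le1$, Lemma 2.2 gives $(1,e^{-\ell})$-DP.

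**Accuracy:** Fix the dataset, an invocation, and the history before round $j$. For large $C_0$, the number of synopses, padded with zero coefficients, is at most
$$\big(N\,(2n\ell^2(n+\sigma\ell)+1)\big)^{n\ell^2}\le e^{n\ell^3}.$$

For a synopsis $f$ and a set $\mathcal I\subseteq[n]$, define
$$b_{f,\mathcal I}(q)=\min\Big\{1,\ \Big|q(f)-\sum_{i\in\mathcal I}q(x_i)\Big|\Big/\Delta\Big\}.$$
By Hoeffding's inequality, its mean under $p_j$ exceeds its average on $q_1,\dots,q_T$ by more than $1/16$ with probability at most $e^{-T/128}\le e^{-3n\ell^3}$. A union bound covers all pairs $(f,\mathcal I)$. In particular it covers $b_j$, although $f_j$ and $E_j$ depend on the sampled queries.

By Theorem 4.1, the root mean square of $q(f_j)-q(\mathcal X_{V\setminus E_j})$ over the sampled queries is at most $2\sigma\ell\sqrt n=\Delta/16$. So the sample average of $b_j$ is at most $1/16$, and $\mathbb E_{p_j}b_j\le1/8$.

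Let $\Phi_j=\sum_q\exp(\sum_{i<j}b_i(q))$. Since $e^b\le1+2b$ on $[0,1]$, we have $\Phi_{j+1}\le\frac54\Phi_j$. Hence every query satisfies
$$\sum_{j=1}^tb_j(q)\le\ln\Phi_{t+1}\le\ln Q+t/4\le t/3 .$$
It follows that $|q(f_j)-q(\mathcal X_{V\setminus E_j})|<\Delta$ for at least two thirds of the indices $j$.

We finish by induction on $r'\ge1$. The claim is that if $|V|\le m^{r'}$, then $\mathrm{Release}(V,r')$ estimates every $q(\mathcal X_V)$ within $r'\Delta$. This is clear for empty $V$. Otherwise Theorem 4.1 gives $|E_j|<m^{r'-1}$. If $r'=1$, then $E_j$ is empty and $g_j$ is exact. If $r'>1$, then $g_j$ has error at most $(r'-1)\Delta$ by induction.

In both cases, at least two thirds of the numbers $q(f_j)+g_j(q)$ are within $r'\Delta$ of $q(\mathcal X_V)$, and so is their median. $\square$

## D Proofs of the Main Theorems

Here $n$ is again the size of the original input.

**Algorithm:** Sample $n_0=\lceil(64r\ell^{r+5}/\alpha)^2\rceil$ records without replacement, by sorting random keys. Run $\mathrm{Release}(\mathcal U,r)$ on them and multiply the answers by $n/n_0$. For suitable constants $C$ and $c$, the hypotheses of Theorems 1.1 and 1.2 give $n\ge2n_0/\varepsilon$ for the values of $r$ used below.

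**Privacy:** Theorem 5.1 and Lemma 2.3 show that the algorithm is $(\varepsilon,\delta)$-DP.

**Accuracy:** By Hoeffding's inequality for sampling without replacement, subsampling changes every rescaled answer by at most $\alpha n/2$, except with probability $2Qe^{-n_0\alpha^2/8}$. By Theorem 5.1, Release contributes at most $32r\ell^{r+5}n/\sqrt{n_0}\le\alpha n/2$.

It remains to implement the algorithm. Note that $n_0$ and $T$ are $\tilde O(1/\alpha^2)$.

### D.1 Polylogarithmic Depth

Take $r=1$ and $m=N$, so that $n_0=O(L^{12}/\alpha^2)$. Store subsets of $\mathcal U$ as bit arrays.

**Runtime:** The loops over boosting rounds, phases, levels, filter rounds and trajectory steps each have at most $\ell$ iterations. Their bodies consist of the following operations, all of depth $\mathrm{poly}(L)$.

- Computing $M^{-1}$ and $W$, and answering a call to $\mathrm{Sum}$, take $\mathrm{poly}(T)$ work.
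- Evaluating $\langle w,z_u\rangle=\langle W^\top w,v_u\rangle$ for all $u$ takes $O(NT)+\mathrm{poly}(T)$ work.
- Drawing and selecting the universe elements of one level takes $\tilde O(Nn_0)$ work.
- Computing all scores $b_j(q)$, drawing the queries and taking the medians take $\tilde O(Qn_0)$ work.

Subsampling takes $\tilde O(n)$ work and $\mathrm{poly}(L)$ depth. This proves Theorem 1.1. $\square$

### D.2 Constant Rounds

Take $r=\lceil1/\theta\rceil$ and $m=\lceil(N+Q)^\theta\rceil+2$. Invocations of Release at the same recursion depth run in parallel, and there are at most $\ell^r$ of them. It therefore suffices to implement one invocation in $O(1)$ rounds.

Each invocation has a leader machine that holds the $n_0$ records. The machines holding the universe know which of their elements lie in $V$, and the leader knows which records do. Independent samples from any distributed weight vector can be sent to the leader in $O(1)$ rounds, by prefix sums and sorting.

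**The universe:** We first send the leader all the uniform elements of $V$ that its $t$ calls to VectorSum may request. There are $\tilde O(mn_0)$ of them.

The leader represents the sets $A$, $B$, $S_k$ and $E_j$ implicitly. For $u\in V$, membership in these sets is determined by the sampled queries, the thresholds, and $\mathrm{poly}(\ell)$ vectors $W^\top w\in\mathbb R^T$. This description has $\tilde O(T)$ words. Algorithms 1 and 2 need membership tests only for records and sampled elements. So, given its queries, the leader runs VectorSum without communication.

**The queries:** Split the boosting rounds into blocks of at most $\lfloor\ln m\rfloor\ge1$ rounds. Since $t=O(\log(N+Q))$, there are $O(1/\theta)$ blocks.

Suppose a block starts at round $j_0$. The leader broadcasts the records, the earlier synopses, and which records lie in each $V\setminus E_i$. The machines holding the queries compute $p_{j_0}$. For each round of the block, they send the leader $8mT$ independent samples from $p_{j_0}$.

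In round $j$, the leader accepts each candidate $q$ of that round with probability
$$\frac1m\exp\Big(\sum_{j_0\le i<j}b_i(q)\Big)\in[1/m,1],$$
and keeps the first $T$ accepted queries. With an unlimited supply of candidates, these would be exactly independent samples from $p_j$. On every dataset, the supply runs out with probability at most $e^{-T}$. If it does, the algorithm outputs zeros.

The output is therefore within total variation distance $\eta=\ell^{r+1}e^{-T}$ of that of Algorithm 3. So it is $(1,e^{-\ell}+4\eta)$-DP on the subsample, and $e^{-\ell}+4\eta\le\delta$. The accuracy guarantee still holds with overwhelming probability.

**Runtime:** After the last block, the leader broadcasts the descriptions of the sets $E_j$, and the machines mark their elements for the recursive calls. At the end, all synopses are broadcast, and each query is answered on the machine that holds it.

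Every broadcast message has $\tilde O(T)$ words, so a tree of fan-out $m$ delivers it in $O(1/\theta)$ rounds. A leader stores $\tilde O(mT+T^2)$ words. The initial subsampling needs local memory $O(n^\theta)$. These bounds are all $\tilde O((n+N+Q)^\theta/\alpha^4)$. The total space and work are $\tilde O(n)+(N+Q)\cdot\mathrm{poly}(L/\alpha)$. This proves Theorem 1.2. $\square$
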